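# When Is One Reward Pool Enough? Circuit Imbalance in Bandit Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

LinCORe explores a linear bandit by perturbing its history with rewards drawn from a single pool, shared by all arms and scaled by $\alpha$. The agent fills this pool itself, so pulling quiet arms can dilute the noise that it needs. We ask on which arm sets this does harm when the arms have arbitrary unknown variances. The answer is given by the *circuit imbalance* $\kappa$ of the features, a condition number from linear programming. Up to factors polynomial in the number of arms $K$ and in $\log n$, a scale $\alpha\approx\kappa$ gives variance-adaptive $n$-round regret, and a smaller scale can give nearly linear regret. Polynomial dependence on $\kappa$ is unavoidable for every symmetric perturbation of ordinary least squares. We also determine the best tuned worst-case regret of LinCORe. It is $\tilde\Theta(K\sqrt n)$ in multi-armed bandits, but $\tilde\Theta(n^{3/5})$ already for three arms in the plane.

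## 1 Introduction

In a *stochastic linear bandit*, an agent repeatedly pulls arms whose mean rewards are linear in known features. A popular way to explore is to fit least squares to a randomly perturbed history and act greedily [Kveton et al., 2020]. The perturbation must be comparable to the reward noise, which is usually unknown.

Wang et al. [2021] proposed to draw the perturbation from the rewards that all arms have produced so far. They proved $\tilde O(d\sqrt{n\log K})$ regret for this algorithm, LinCORe, when all arms have the same Gaussian noise, and left a more general analysis open. With equal variances, it matters little which arms fill the pool. With unequal variances, there is feedback. A noisy arm that is neglected fades from the pool, the perturbations shrink, and the arm is neglected further.

In this work, we ask *on which arm sets the pool sustains the exploration that it needs*. One might expect the answer to depend on the ratio of the largest and smallest variances. We let that ratio be infinite and find that the answer depends on the geometry of the features.

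Our contributions are as follows. First, we prove a variance-adaptive regret bound for LinCORe when $\alpha$ exceeds the circuit imbalance $\kappa$ by polynomial factors. Second, we prove a converse for every minimal linearly dependent set of three or more arms, with suitable signs. Third, we show that no other symmetric perturbation removes the dependence on $\kappa$. Finally, we find the worst-case regret of optimally tuned LinCORe up to logarithmic factors.

## 2 Setting

We write $[K]=\{1,\dots,K\}$ and $L=\log n$, where $n\ge3$. The symbols $c$ and $C$ denote positive absolute constants that may change between lines, while numbered constants are fixed. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides powers of $L$.

There are $K\ge2$ arms with nonzero features $x_1,\dots,x_K$ that span $\mathbb R^d$. The rewards of arm $i$ are i.i.d. with mean $\mu_i=x_i^\top\theta_*$ and variance $\sigma_i^2\ge0$. Arm 1 is optimal and $\Delta_i=\mu_1-\mu_i$. In round $t$, the agent pulls arm $I_t$, with feature $X_t=x_{I_t}$, and observes $Y_t$. We define

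$$R(n)=\mathbb E\sum_{t=1}^n\Delta_{I_t},\qquad \Sigma_n=\mathbb E\sum_{t=1}^n\sigma_{I_t}^2,\qquad \omega=\max_i\max\{\sigma_i,\Delta_i\}.$$

Unless stated otherwise, all rewards lie in one unknown interval of length 1. The length is only a choice of units, because rescaling the rewards does not change the decisions of LinCORe.

The *circuit imbalance* $\kappa\ge1$ is the largest absolute coefficient that occurs when the feature of an arm is expanded in a basis consisting of features of arms [Ekbatani et al., 2021, Proposition 3.1]. It equals 1 in a multi-armed bandit and for any totally unimodular feature matrix. It is at most 2 for features that are sums of two standard basis vectors. For $\kappa\ge2$, the three arms

$$x_1=(1,1/\kappa),\qquad x_2=(1,0),\qquad x_3=(0,1)\tag{1}$$

have imbalance $\kappa$.

## 3 Exploration with One Reward Pool

### 3.1 Key Ideas and Informal Justification

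Consider a multi-armed bandit in which only the optimal arm is noisy. Suppose that it holds a fraction $f$ of the pool. Then its perturbation is about $\alpha\sqrt f$ times its estimation error. If $\alpha\sqrt f$ is large, the arm remains competitive and keeps a share of about $1/K$ of the pulls, which keeps $f$ large. So for $\alpha\gg\sqrt K$, the feedback sustains itself.

In a linear bandit, the error of the optimal arm can come from a different arm. In (1), let only arm 3 be noisy, and let it be clearly suboptimal. It is soon dropped and fades from the pool. Yet it still decides the comparison of arms 1 and 2, because one of its pulls is worth about $\kappa^2$ pulls of arm 1 for this purpose. If $\alpha\ll\kappa$, the perturbations die out before the comparison is corrected. We show that $\kappa$ bounds all effects of this kind.

### 3.2 LinCORe

The algorithm has two parameters, $\alpha>0$ and an integer $m\ge1$. It first pulls each arm $m$ times, which takes $t_0=Km\le n$ rounds. After $t\ge t_0$ rounds, it acts as follows.

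1. Form the pool of the $2t$ numbers $\pm\alpha(Y_\ell-\bar Y_t)$, $\ell\le t$, where $\bar Y_t$ is the average of all past rewards.
2. Draw fresh i.i.d. samples $Z_1,\dots,Z_t$ from the pool.
3. Set $G_t=\sum_{\ell\le t}X_\ell X_\ell^\top$ and $\tilde\theta_t=G_t^{-1}\sum_{\ell\le t}X_\ell(Y_\ell+Z_\ell)$.
4. Pull $I_{t+1}\in\arg\max_i x_i^\top\tilde\theta_t$.

This is Algorithm 1 of Wang et al. [2021] with two changes. We round the initialization length, which their parameter $z$ controls, to a multiple of $K$. We also omit the ridge term, since $G_t$ is invertible.

Let $N_i(t)$ count the pulls of arm $i$, and let $\hat\theta_t$ be the unperturbed least-squares estimate. We define

$$g_t(i,j)=x_i^\top G_t^{-1}x_j,\qquad g_t(i)=g_t(i,i),\qquad V_t=\sum_{\ell\le t}(Y_\ell-\bar Y_t)^2 .$$

The index of arm $i$ is $\mu_i+\eta_t(i)+D_t(i)$. Here $\eta_t(i)=x_i^\top(\hat\theta_t-\theta_*)$ is the *error* and $D_t(i)=\sum_{\ell\le t} g_t(i,I_\ell)Z_\ell$ is the *perturbation*. Given the past, the vector $D_t$ is symmetric and $D_t(i)$ has variance

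$$\rho_t(i)^2=\alpha^2V_t\,g_t(i)/t.$$

## 4 Regret Analysis

Let $\chi=\kappa\sqrt{K-d+1}$. Our upper bound assumes no relation among the variances.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds for $\alpha^2\ge C_0KL^3$. Let $Q=0$ if $m\omega^2\ge8\alpha^2$, and $Q=\alpha\sqrt K\,n/m$ otherwise.*

*(a) If $\alpha^2\ge C_0\chi^2KL^3$, then*
$$R(n)=\tilde O\big(\alpha\sqrt{d\,\Sigma_n}+\alpha^2d+Km+Q\big).$$

*(b) For any arm set,*
$$R(n)=\tilde O\Big(\alpha\sqrt{dn}+\frac{n\sqrt{Kd}}{\alpha\sqrt m}+Km+Q\Big).$$

**Corollary 2.** *Let the rewards be Gaussian with arbitrary variances, possibly zero. Take $\alpha$ as in (a) and $m=\lceil C\alpha^2L\rceil$ for a large enough $C$. Then $R(n)=\tilde O(\alpha\sqrt{d\,\Sigma_n}+K\alpha^2\omega)$.*

Both results are proved in Appendix A.2.

### 4.1 Discussion

The tuning in Corollary 2 depends only on the features and the horizon. It needs no bound on the noise or on $\theta_*$. The resulting regret depends on the variances of the pulled arms, although the regression is unweighted and the pool ignores which arm produced each reward.

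The term $Q$ appears only when all variances and gaps are tiny relative to the reward range. It accounts for rare rewards that the initialization misses. For $m=\lceil\sqrt n\rceil$, it is at most $\alpha\sqrt{Kn}$.

The usual analysis of randomized exploration starts from a lower bound on the perturbation variance that holds whichever arms are pulled. No useful bound of this kind exists here. We therefore control the pool and the information about the optimal arm together, by induction over rounds.

### 4.2 Reward Pool

The first lemma limits the influence of any arm's rewards on the estimate of another arm. Let $\varphi(g)=\min\{\chi g,\sqrt{g/m}\}$.

**Lemma 3.** *For all $t\ge t_0$ and $i\in[K]$, we have $\big(\sum_jg_t(i,j)^2\big)^{1/2}\le\varphi(g_t(i))$.*

The second lemma compares the errors with the spread of the pool.

**Lemma 4.** *There are events $\mathcal E_t$, determined by the first $t$ rounds, that hold jointly with probability at least $1-1/n$. On $\mathcal E_t$, for $t\ge t_0$ and all $i$,*

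$$|\eta_t(i)|\le C\varphi(g_t(i))\sqrt{L(V_t+KL)},\tag{2}$$

$$|\eta_t(i)|\le C\sqrt{KL\,g_t(i)\min\{1,\omega^2+L/m\}},\tag{3}$$

$$V_t\ge m\omega^2/4-CL.\tag{4}$$

The third lemma is the key step. It shows that information about the optimal arm grows linearly until a time $T$.

**Lemma 5.** *Let $\alpha^2\ge C_0KL^3$ and $m\omega^2\ge8\alpha^2$. Set $T=n$ if $\alpha^2\ge C_0\chi^2KL^3$, and $T=\lfloor c_1\alpha^2m/L\rfloor$ otherwise, for an absolute constant $c_1$. With probability at least $1-2/n$, all $\mathcal E_t$ hold and*

$$g_t(1)\le\frac{CdL^2}{\min\{t,T\}}\qquad\text{for all }2t_0\le t<n.\tag{5}$$

## 5 Lower Bounds

We call an arm set a *$\kappa$-circuit* if $K=d+1\ge3$, the features $x_2,\dots,x_K$ form a basis, and

$$x_1=\sum_{j=2}^Ka_jx_j,\qquad a_2,\dots,a_{K-1}\in[1/\kappa,1],\qquad |a_K|=1/\kappa,\qquad \sum_{j=2}^Ka_j\ne1 .$$

The set (1) is an example. Moreover, *every* arm set with imbalance $\kappa>1$ and no two parallel arms contains a $\kappa$-circuit, after negating some arms and restricting to their span (Appendix B.1).

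### 5.1 The Critical Scale

**Theorem 6.** *Consider LinCORe on a $\kappa$-circuit. For a large enough absolute constant $C$, let $s=m+\lceil CK\alpha^2L\rceil$. If $\kappa^2\ge CK^3(1+\alpha^2)L$ and $n\ge2\kappa^2s$, then on some instance with only one noisy arm,*

$$R(n)\ge\frac{c\,m\,n}{K\kappa\,s^{3/2}L}.$$

Together with Theorem 1, this locates the critical $\alpha$ at $\kappa$, up to factors polynomial in $K$ and $L$. In particular, let $\alpha$ and $m$ be polylogarithmic in $n$, as in the tunings of Wang et al. [2021]. Then the regret on (1), for a polylogarithmic $\kappa$, is $\tilde\Omega(n)$.

### 5.2 Other Perturbations

A *symmetric least-squares algorithm* pulls each arm $m\ge1$ times and then maximizes $x_i^\top\hat\theta_t+D_t(i)$, for some vector $D_t$ that is symmetric given the past. The law of $D_t$ may depend on the history in any way. This class includes unregularized linear Thompson sampling with any data-dependent covariance, and any resampling of residuals with random signs.

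**Theorem 7.** *On any $\kappa$-circuit with $\kappa\ge2$, there is an instance with $\omega\ge1/2$ on which every symmetric least-squares algorithm satisfies, for $n\ge\kappa^4$,*

$$R(n)\ge c\kappa/K\qquad\text{and}\qquad\Sigma_n\le R(n).$$

So a guarantee $R(n)\le A\sqrt{\Sigma_n}+A^2$ forces $A^2\ge c\kappa/K$. This gives a dichotomy for any family of arm sets that has no parallel arms and is closed under deleting and negating arms. On instances with $\omega\ge1/2$, symmetric least squares can achieve such a guarantee with $A=\mathrm{poly}(K,L)$ if and only if $\kappa\le\mathrm{poly}(K)$ on the family. When it can, LinCORe does so, by Theorem 1(a) with $m=\lceil32\alpha^2\rceil$.

### 5.3 Optimal Tuning

For a given arm set and horizon, let $R^*(n)=\inf_{\alpha,m}\sup R(n)$. The supremum is over all $\theta_*$ and all admissible reward distributions.

**Theorem 8.**

*(a) In a multi-armed bandit with $n\ge K^6$, we have $R^*(n)=\tilde\Theta(K\sqrt n)$.*

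*(b) On every arm set, $R^*(n)=\tilde O(Kn^{3/5})$. On the arm set (1) with $\kappa=n^{1/10}$, we have $R^*(n)=\tilde\Omega(n^{3/5})$.*

Thus one shared pool costs a factor of $\sqrt K$ over the minimax rate when the features are linearly independent. A single linear dependence can change the exponent of $n$.

## 6 Related Work

The closest work is Wang et al. [2021], which assumes equal Gaussian variances. Wu et al. [2022] perturb each arm with its own residuals. They obtain $\tilde O(d\sqrt n)$ regret under upper and lower bounds on the noise moment generating function that are common to all arms, and further conditions. Their bound does not adapt to $\Sigma_n$. It is classical that the pooled residual bootstrap is invalid in heteroscedastic regression [Wu, 1986]. Theorem 1 shows that adaptive sampling can make pooling adequate for exploration nonetheless.

Variance-adaptive regret has been obtained with specialized confidence sets [Zhang et al., 2021], weighted regression [Zhao et al., 2023, Xu et al., 2023], and modified posteriors [Li and Gu, 2025]. Zhao et al. [2026] study sample complexity on fixed heteroscedastic arm sets. The bound $\tilde O(d\sqrt{\sum_t\sigma_t^2}+d)$ of Zhao et al. [2023] uses a known noise bound. It has better dimension dependence than ours and no $\kappa$. To our knowledge, Theorem 1 is the first variance-adaptive bound for perturbed unweighted least squares in linear bandits, and Theorem 7 is the first to identify when such a bound is impossible. Hamidi and Bayati [2020] show a different failure of linear Thompson sampling, which needs high dimension. Hadiji and Stoltz [2023] study the cost of an unknown reward range.

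We borrow several tools. Lemma 3 rests on the representation of weighted least squares as an average of basic solutions [Ben-Tal and Teboulle, 1990], which is closely tied to the condition number of Stewart [1989] and Todd [1990]. The comparison of the pulled and optimal arms adapts the saturated-arm argument of Agrawal and Goyal [2013]. The martingale in Lemma 11 is the one used for square-root boundaries by Blackwell and Freedman [1964]. The rare-reward instance in Appendix B.4 follows an idea of Kveton et al. [2019].

## 7 Conclusions

A shared reward pool can sustain exploration under arbitrary arm-dependent variances, at a scale set by the circuit imbalance of the arms. The same quantity decides whether any symmetric perturbation of ordinary least squares can adapt to the variances.

Our upper and lower thresholds differ by factors polynomial in $K$, so they are most informative for moderate numbers of arms. The converse concerns signed subsets of an arm set, and we do not claim that it holds for the full set. Ridge regularization and changing arm sets remain open.

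## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32, 2002.
- A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139, 1990.
- D. Blackwell and D. Freedman. A remark on the coin tossing game. *Ann. Math. Statist.*, 35, 1964.
- F. Ekbatani, B. Natura, and L. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.
- H. Hadiji and G. Stoltz. Adaptation to the range in $K$-armed bandits. *JMLR*, 24, 2023.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
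- B. Kveton, C. Szepesvári, S. Vaswani, Z. Wen, T. Lattimore, and M. Ghavamzadeh. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. *ICML*, 2019.
- B. Kveton, C. Szepesvári, M. Ghavamzadeh, and C. Boutilier. Perturbed-history exploration in stochastic linear bandits. *UAI*, PMLR 115, 2020.
- X. Li and Q. Gu. Variance-aware feel-good Thompson sampling for contextual bandits. arXiv:2511.02123, 2025.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.
- M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38, 1990.
- N. Wang, B. Kveton, and M. Karimzadehgan. CORe: Capitalizing on rewards in bandit exploration. arXiv:2103.04387, 2021.
- C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.*, 14, 1986.
- S. Wu, C.-H. Wang, Y. Li, and G. Cheng. Residual bootstrap exploration for stochastic linear bandit. *UAI*, 2022.
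- R. Xu, Y. Min, and T. Wang. Noise-adaptive Thompson sampling for linear contextual bandits. *NeurIPS*, 2023.
- Z. Zhang, J. Yang, X. Ji, and S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*, 2021.
- H. Zhao, J. He, D. Zhou, T. Zhang, and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*, 2023.
- H. Zhao, T. Jin, W. Wang, V. Y. F. Tan, P. Xu, and Q. Gu. Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679, 2026.

## A Proofs

Appendix A.1 collects basic facts and Appendix A.2 derives the regret bounds from Lemmas 3–5. The lemmas are proved in Appendices A.3 and A.4.

### A.1 Background

We generate $n$ rewards for each arm in advance and reveal them in order. Let $S_{j,N}$ be the sum of the first $N$ noise terms of arm $j$, and let $S_j=S_{j,N_j(t)}$. Then $\eta_t(i)=\sum_jg_t(i,j)S_j$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the first $t$ rounds, and drop the index $t$ when it is clear.

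Since $G_t=\sum_jN_jx_jx_j^\top$,

$$\sum_jN_j\,g_t(i,j)^2=g_t(i),\qquad\text{and hence}\qquad g_t(i)\le1/N_i\le1/m.\tag{6}$$

The quantity $g_t(i)$ is nonincreasing in $t$, while $V_t=\min_y\sum_{\ell\le t}(Y_\ell-y)^2$ is nondecreasing. We have $g\le2\log(1+g)$ on $[0,1]$ and $G_n\preceq nG_{t_0}$. So the elliptical potential argument [Abbasi-Yadkori et al., 2011] gives

$$\sum_{t=t_0}^{n-1}g_t(I_{t+1})\le2\log\frac{\det G_n}{\det G_{t_0}}\le2dL.\tag{7}$$

Let $D$ be a sum of independent centered terms, each at most $b$ in absolute value, with total variance $\rho^2$. Bernstein's inequality gives
$$\mathbb P(|D|\ge x)\le2\exp\big(-x^2/(2\rho^2+2bx/3)\big).$$
If $D$ is symmetric and $\mathbb ED^4\le\beta\rho^4$, the Paley–Zygmund inequality for $D^2$ gives

$$\mathbb P(D>\rho/2)\ge9/(32\beta).\tag{8}$$

### A.2 Regret Bound

**Proof of Theorem 1.** If $m\omega^2\ge8\alpha^2$, let $\mathcal H_t$ be the event that $\mathcal E_t$ and the inequality in (5) hold at time $t$. Otherwise let $\mathcal H_t=\mathcal E_t$. In both cases, $\mathcal H_t$ is determined by the first $t$ rounds and fails with probability at most $2/n$.

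The pulled arm $I=I_{t+1}$ has the largest index, so $\Delta_I\le\eta_t(I)+D_t(I)-\eta_t(1)-D_t(1)$. The last term has conditional mean zero.

Since $|Z_\ell|\le\alpha$, Lemma 3 bounds each summand of $D_t(i)$ by $\alpha\varphi(g_t(i))$. By Bernstein's inequality, with conditional probability at least $1-n^{-3}$,
$$|D_t(i)|\le C\sqrt L\,\rho_t(i)+C\alpha L\,\varphi(g_t(i))\qquad\text{for all }i.$$
By (6), we always have $|D_t(i)|\le\alpha\sqrt n$. So the failures contribute at most $\alpha$ to the regret. By the Cauchy–Schwarz inequality and (7),

$$\sum_t\rho_t(I_{t+1})\le\alpha\sqrt{V_n}\Big(\sum_t\frac1t\Big)^{1/2}\Big(\sum_tg_t(I_{t+1})\Big)^{1/2}\le C\alpha L\sqrt{dV_n}.$$

Therefore,

$$R(n)\le\tilde O\big(Km+\alpha+\alpha\sqrt{d\,\mathbb EV_n}\big)+\mathbb E\sum_{t=2t_0}^{n-1}\mathbf 1_{\mathcal H_t}\Big(|\eta_t(1)|+|\eta_t(I_{t+1})|+C\alpha L\varphi(g_t(I_{t+1}))\Big).\tag{9}$$

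If $m\omega^2<8\alpha^2$, then (3) and (6) give $|\eta_t(1)|\le C\alpha\sqrt{KL}/m$. These terms sum to $\tilde O(Q)$. Below, we bound the terms $|\eta_t(1)|$ only in the opposite case, where (5) is available.

*Part (a).* We use $\varphi(g)\le\chi g$. By (7) and (5) with $T=n$, the sums of $\varphi(g_t(I_{t+1}))$ and of $\mathbf 1_{\mathcal H_t}\varphi(g_t(1))$ are both $\tilde O(\chi d)$. By (2), the sum in (9) is then $\tilde O(\chi d\sqrt{V_n+K}+\alpha\chi d)$. Since $\chi\sqrt K\le\alpha$ and $d\le K$, this is $\tilde O(\alpha\sqrt{dV_n}+\alpha^2d)$. Finally,
$$\mathbb EV_n\le\mathbb E\sum_t(Y_t-\mu_1)^2\le\Sigma_n+R(n).$$
Substituting this into (9) and solving the quadratic inequality in $\sqrt{R(n)}$ proves (a).

*Part (b).* We use $V_n\le n$, $\varphi(g)\le\sqrt g$, and $|\eta_t(i)|\le C\sqrt{KLg_t(i)}$. By (7), $\sum_t\sqrt{g_t(I_{t+1})}\le\sqrt{2dnL}$. So the terms of the pulled arms contribute $\tilde O(\alpha\sqrt{dn})$. By (5), the terms of arm 1 contribute $\tilde O(\sqrt{Kdn}+n\sqrt{Kd/T})$. Substituting $T$ proves (b). ∎

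**Proof of Corollary 2.** We may assume $\omega>0$. Clip the noise of each arm $j$ at $\pm\sigma_j\sqrt{8L}$. This preserves the means and reduces each variance by at most half. With probability at least $1-2/n^2$, no reward changes.

The clipped rewards lie in an interval of length $B\le C\omega\sqrt L$. After division by $B$, the new value of $\omega^2$ is at least $c/L$, and so $Q=0$. We apply Theorem 1(a) and multiply by $B$. Undoing the clipping changes $R(n)$ by at most $2\omega/n$ and increases the bound on $\Sigma_n$ by at most $2\omega^2/n$. ∎

### A.3 Regret Lemmas

**Proof of Lemma 3.** The bound $\sqrt{g_t(i)/m}$ follows from (6). For the other bound, we expand $\det(G_t+x_ix_j^\top)$ by the Cauchy–Binet formula and obtain

$$g_t(i,j)\det G_t=\sum_{|U|=d-1}\Big(\prod_{k\in U}N_k\Big)\det(x_U,x_i)\det(x_U,x_j),$$

where $x_U$ lists the features of the arms in $U\subset[K]$. Only the sets $U$ for which $(x_U,x_i)$ is a basis contribute. Dividing by the same identity for $j=i$ shows that the vector $(g_t(i,j)/g_t(i))_{j}$ is a convex combination of the vectors

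$$\big(\det(x_U,x_j)/\det(x_U,x_i)\big)_{j\in[K]}.$$

By Cramer's rule, entry $j$ is the coefficient of $x_i$ when $x_j$ is expanded in the basis $(x_U,x_i)$. It is at most $\kappa$ in absolute value and vanishes for $j\in U$. So each of these vectors has Euclidean norm at most $\chi$. ∎

### A.4 Reward Pool Lemmas

**Proof of Lemma 4.** Let $W_{j,N}$ be the sum of squares of the first $N$ noise terms of arm $j$. We apply the Bernstein, Hoeffding, and multiplicative Chernoff bounds to each of the at most $n^2$ pairs $(j,N)$. With probability at least $1-1/n$, all pairs satisfy

$$S_{j,N}^2\le CL(N\sigma_j^2+L),\qquad S_{j,N}^2\le CLN,\qquad W_{j,N}\ge N\sigma_j^2/2-CL .$$

Let $\mathcal E_t$ be the event that these inequalities hold for all $j$ and $N\le N_j(t)$.

The total sum of squares is at least the sum of squares within the arms. Thus
$$V_t\ge\sum_j\big(W_{j,N_j}-S_j^2/N_j\big),$$
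and term $j$ is nonnegative and at least $N_j\sigma_j^2/2-CL$. It follows that $\sum_jS_j^2\le CL(V_t+KL)$, and Lemma 3 gives (2).

By the Cauchy–Schwarz inequality and (6), $\eta_t(i)^2\le g_t(i)\sum_jS_j^2/N_j$. This gives (3).

For (4), we already have $V_t\ge m\sigma_j^2/2-CL$ for each $j$. Comparing the initial sample means of arms 1 and $j$ also gives
$$V_t\ge V_{t_0}\ge\frac m2\Big(\Delta_j+\frac{S_{1,m}-S_{j,m}}m\Big)^2\ge\frac{m\Delta_j^2}4-CL.\qquad∎$$

**Proof of Lemma 5.** Let $\gamma_t=g_t(1)$. We call a time $t\ge t_0$ *calibrated* if $\mathcal E_t$ holds and

$$\min\{\chi^2\gamma_t,1/m\}\le c_1\alpha^2/(Lt).\tag{10}$$

We choose $c_1\le1$ small and then $C_0$ large. By (4), $V_t\ge\alpha^2\ge KL$ at calibrated times.

*Step 1: at a calibrated time, an informative arm is pulled with constant probability.* Fix such a time and let $\rho=\rho_t(1)$. For any arm with $g_t(i)\le\gamma_t$, inequality (10) gives
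$$\varphi(g_t(i))^2\le c_1\alpha^2g_t(i)/(Lt).$$
This has two consequences. First, (2) gives $|\eta_t(i)|\le C\sqrt{c_1}\,\rho_t(i)\le\rho/8$. Second, since $\alpha^2\le V_t$, each summand of $D_t(i)$ is at most $\alpha\varphi(g_t(i))\le\rho_t(i)/\sqrt L$ in absolute value.

For arm 1, the second consequence yields $\mathbb E_tD_t(1)^4\le3\rho^4+\rho^4/L\le4\rho^4$. By (8), $D_t(1)>\rho/2$ with probability at least $9/128$. By Bernstein's inequality and $K\le n$, with probability at least $0.99$, every arm with $g_t(i)\le\gamma_t$ has $|D_t(i)|\le C_2\sqrt L\rho_t(i)$, where $C_2\ge1$ is absolute.

Suppose that both events occur. Then the index of arm 1 exceeds $\mu_1+3\rho/8$. Any arm with $g_t(i)\le\gamma_t/(64C_2^2L)$ has index at most $\mu_1+\rho/4$ and is not pulled. Hence, at calibrated times,

$$\mathbb P_t\big(g_t(I_{t+1})\ge\gamma_t/(64C_2^2L)\big)\ge1/20.\tag{11}$$

*Step 2: induction.* Let $B_t$ indicate that $t$ is not calibrated or that the event in (11) occurs. Then $\mathbb E_tB_t\ge1/20$ for all $t\ge t_0$. By a Chernoff bound and a union bound, with probability at least $1-1/n$,
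$$\sum_{t=t_0}^{u-1}B_t\ge(u-t_0)/40-CL\qquad\text{for all }t_0\le u\le n.$$
We work on this event, intersected with all $\mathcal E_t$.

Let $t_0\le u\le\min\{T,n-1\}$, and suppose that times $t_0,\dots,u-1$ are calibrated. If $u<2t_0$, then $u\gamma_u\le2t_0/m=2K$. If $u\ge2t_0$, then (7) and the monotonicity of $\gamma_t$ give

$$2dL\ge\Big(\frac u{80}-CL\Big)\frac{\gamma_u}{64C_2^2L}.$$

When $u\ge160CL$, this implies $u\gamma_u\le C_3dL^2$ for an absolute constant $C_3\ge2$. For smaller $u$, the same bound follows from $\gamma_u\le1$.

In all cases, $u\gamma_u\le C_3KL^2$. If $\alpha^2\ge C_0\chi^2KL^3$ and $C_0\ge C_3/c_1$, the first term of the minimum in (10) satisfies the required bound at time $u$. Otherwise the second term does, because $u\le T$. So $u$ is calibrated and the induction continues.

This proves (5) for $t\le T$. In the second case of the lemma, $T\ge2t_0$, so monotonicity extends (5) to $t>T$. ∎

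## B Proofs of the Lower Bounds

For convenience, we use rewards in an interval of length at most 4. Dividing them by 4 changes only the constants. We call $\mu_i+\eta_t(i)$ the *estimate* of arm $i$. We often use one consequence of symmetry: an arm whose estimate is strictly below that of another arm is pulled with conditional probability at most $1/2$.

### B.1 Background

We first justify the reduction in Section 5. Take a basis expansion that attains $\kappa$. The expanded arm and the arms with nonzero coefficients form a minimal dependent set. It has at least three members, since no two arms are parallel.

In its linear relation, the ratio of the largest and smallest absolute coefficients is at least $\kappa$. It is also at most $\kappa$, because removing any member leaves a set that extends to a basis. We solve the relation for an arm with the largest coefficient and give index $K$ to an arm with the smallest. We negate the remaining arms as needed to make their coefficients positive. At least one of the two signs of $x_K$ gives $\sum_ja_j\ne1$.

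**The circuit instance.** Fix a $\kappa$-circuit with $\kappa\ge2$, and let $J=\{2,\dots,K-1\}$. For $\delta\in(0,1]$, set

$$\mu_1=\nu+\delta,\qquad\mu_j=\nu\ \ (j\in J),\qquad\mu_K=\nu-2,\qquad\text{where }\nu=\frac{\delta+2a_K}{\sum_{j\ge2}a_j-1}.$$

Then $\mu_1=\sum_{j\ge2}a_j\mu_j$, so these means are linear in the features. Arm $K$ has noise uniform on $\{-1,1\}$, and all other arms are noiseless. We write $N=N_K(t)$ and $\xi_t=-\mathrm{sign}(a_K)S_{K,N}$.

**Lemma 9.** *Let $\xi_t\ge0$ and $w=-a_K\eta_t(K)$. Then $\eta_t(1)\le0\le\eta_t(j)$ for all $j\in J$, and the estimate of arm $K$ is at least $1/2$ below all other estimates. Moreover,*

$$w\ge\frac{\xi_t}{\kappa(N+N_1/\kappa^2)},\qquad\max_{j\in J}\eta_t(j)-\eta_t(1)\ge\frac wK.$$

*Proof.* Put $a_1=-1$ and $\bar\varepsilon=S_{K,N}/N$. Least squares projects the vector of average noises onto $\{u:\sum_ja_ju_j=0\}$, in the norm $(\sum_jN_ju_j^2)^{1/2}$. So

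$$\eta_t(j)=\bar\varepsilon\,\mathbf 1\{j=K\}-\frac{a_j\,a_K\bar\varepsilon}{N_j\Lambda},\qquad\Lambda=\sum_{k=1}^K\frac{a_k^2}{N_k}.$$

Since $a_K\bar\varepsilon=-\xi_t/(\kappa N)\le0$, the signs are as claimed. We also have $|\eta_t(K)|\le1$ and $|\eta_t(1)|\le1/\kappa\le1/2$, which gives the separation of arm $K$. The lower bound on $w$ follows from $\Lambda\ge1/N_1+1/(\kappa^2N)$. The last claim follows from $w=\sum_{j\in J}a_j\eta_t(j)-\eta_t(1)$ and $0<a_j\le1$. ∎

**Lemma 10.** *Run LinCORe on any instance, and condition on all pregenerated rewards. Fix an arm $b$, a number $h>0$, and a stopping time $\tau\le n$. Suppose that, for all $t_0\le t<\tau$, we have $V_t\le10h^2N_b(t)$ and the estimate of $b$ is at least $h/2$ below all others. Then $\mathbb E[N_b(\tau)-m]\le CK\alpha^2L$.*

*Proof.* Let $H=t-N_b$, and let $i$ be the most pulled arm other than $b$, so that $N_i\ge H/K$. By (6), the variance of $D_t(b)-D_t(i)$ is at most
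$$\frac{2\alpha^2V_t}t\Big(\frac1{N_b}+\frac KH\Big)\le\frac{40K\alpha^2h^2}H.$$
By Chebyshev's inequality, the probability $p$ of pulling $b$ is at most $160K\alpha^2/H$. By symmetry, $p\le1/2$. Hence $p\le320K\alpha^2(1-p)/H$. Each pull of another arm increases $H$ by one, so the expected sum of $(1-p)/H$ is at most $1+L$. ∎

**Lemma 11.** *For a simple random walk $(S_k)$ and integers $1\le m<s$,*

$$\mathbb P\big(S_k\ge\sqrt k\text{ for all }m\le k\le s\big)\ge cm/(s\log(es)).$$

*Proof.* The process $M_k=S_k^2-k$ is a martingale. Let $m'=\max\{m,2\}$, and let $\tau$ be the first $k\ge m'$ with $M_k<0$. Starting at $m'$ loses nothing, since $M_1=0$.

The ratio $\mathbb EM_k^+/k$ is positive for each $k\ge2$ and has a positive limit by the central limit theorem. Optional stopping therefore gives
$$c_4m\le\mathbb EM_{m'}^+=\mathbb E[M_{\tau\wedge s};\tau>m']\le\mathbb E[S_s^2;\tau>s].$$
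By Hoeffding's inequality, the right side is at most $Cs\log(es)\,\mathbb P(\tau>s)+c_4/2$. On $\{\tau>s\}$, the walk has a constant sign on $[m,s]$. The two signs are equally likely. ∎

### B.2 Proof of Theorem 6

Take the circuit instance with $\delta=1/(8K\kappa\sqrt s)$. By Lemma 11, with probability at least $cm/(sL)$, we have $-\mathrm{sign}(a_K)S_{K,k}\ge\sqrt k$ for all $k\in[m,s]$. We condition on any pregenerated rewards with this property.

Let $\tau$ be the first $t\ge t_0$ at which $N>s$ or $N_1>\kappa^2N$, capped at $n$. For $t_0\le t<\tau$, Lemma 9 gives

$$w\ge\frac1{2\kappa\sqrt N}\ge4K\delta.$$

Moreover, $V_t\le\sum_{\ell\le t}(Y_\ell-\nu)^2\le9N+\delta^2N_1\le10N$.

*Arm $K$ is rarely pulled.* Lemma 10 with $h=1$ gives $\mathbb E[N_K(\tau)-m]\le CK\alpha^2L$. By Markov's inequality and the choice of $s$, we have $N_K(\tau)>s$ with probability at most $1/4$.

*Arm 1 is rarely pulled.* Fix $t<\tau$ and let $u_j=\eta_t(j)+D_t(j)$. By linearity, $u_1=\sum_{j\ge2}a_ju_j$. Suppose that arm 1 is pulled. Then $u_j\le u_1+\delta$ for all $j\in J$, and thus

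$$-a_Ku_K=\sum_{j\in J}a_ju_j-u_1\le K(|u_1|+\delta).$$

Let $H$ be the total number of pulls of the arms in $J$, and let $i$ be the most pulled of them. The signs in Lemma 9 give $D_t(i)-\delta\le u_1\le D_t(1)$. Combining these inequalities with $2K\delta\le w/2$, we get

$$\frac1{4\kappa\sqrt N}\le\frac{|D_t(K)|}\kappa+K|D_t(1)|+K|D_t(i)|.$$

Each $D_t(j)$ has variance at most $10\alpha^2N/(tN_j)$, and $N_i\ge H/K$. So the conditional probability $p_1$ of pulling arm 1 satisfies

$$p_1\le C\alpha^2N\Big(\frac1t+\frac{K^2\kappa^2N}{tN_1}+\frac{K^3\kappa^2N}{tH}\Big).$$

If $N_1\ge\kappa^2N/2$, then $t\ge\max\{N_1,H\}$ gives $p_1\le CK^3\alpha^2N/H$.

Since $w/K>\delta$, Lemma 9 and symmetry also give $p_1\le1/2$. Let $p_J$ and $p_K$ be the probabilities of pulling an arm in $J$ and arm $K$. Then $p_1\le2p_1(p_J+p_K)\le2p_1p_J+p_K$. Whenever $N_1\ge\kappa^2N/2$, it follows that

$$p_1/N\le CK^3\alpha^2p_J/H+p_K.\tag{12}$$

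Define

$$W=\sum_{t=t_0}^{\tau-1}\frac{\mathbf 1\{I_{t+1}=1,\ N_1(t)\ge\kappa^2N_K(t)/2\}}{N_K(t)}.$$

The expected sum of $p_J/H$ is at most $1+L$, and the expected sum of $p_K$ was bounded above. So (12) gives $\mathbb EW\le CK^3\alpha^2L$.

Now suppose that $N_1(\tau)>\kappa^2N^*$, where $N^*=N_K(\tau)$. Every pull of arm 1 made while $N_1\in[\kappa^2N^*/2,\kappa^2N^*]$ occurs after the initialization and adds at least $1/N^*$ to $W$. There are at least $\kappa^2N^*/4$ such pulls, so $W\ge\kappa^2/4$. By Markov's inequality and the assumption on $\kappa$, this has probability at most $1/4$.

*Conclusion.* With conditional probability at least $1/2$, neither stopping condition is met by round $n$. Then $N_1(n)\le\kappa^2s\le n/2$, and the regret is at least $\delta n/2$. Multiplying by the probability from Lemma 11 proves the theorem. ∎

### B.3 Proof of Theorem 7

Take the circuit instance with $\delta=1/\kappa^2$, and write $R=R(n)$. We have $\Sigma_n=\mathbb EN_K(n)\le R/2$. The process $\xi_t$ is a martingale with $\mathbb E\xi_n^2=\mathbb EN_K(n)$. Let $\tau$ be the first $t\ge t_0$ at which

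$$\xi_t\le\frac K\kappa\big(N_K(t)+\delta t\big),\tag{13}$$

capped at $n$.

Before time $\tau$, Lemma 9 gives $w/K>\delta$. So arm 1 is pulled with conditional probability at most $1/2$. At least half of the initial pulls are also suboptimal. Hence $\delta\,\mathbb E\tau\le2R$.

If (13) never holds, then $\xi_n>K\delta n/\kappa\ge\kappa$, and so $\xi_\tau\le\xi_n^2/\kappa$. Since $\xi_t^+$ is a submartingale,

$$\frac12\le\mathbb E\xi_{t_0}^+\le\mathbb E\xi_\tau^+\le\frac K\kappa\Big(\frac R2+2R\Big)+\frac R{2\kappa}\le\frac{3KR}\kappa.$$

Thus $R\ge\kappa/(6K)$. After dividing the rewards by 4, we have $\omega\ge\Delta_K\ge1/2$, and $\Sigma_n\le R$ still holds. ∎

### B.4 Proof of Theorem 8

**Upper bounds.** For (a), we have $\chi=1$. Apply Theorem 1(a) with $\alpha^2=C_0KL^3$ and $m=\lceil\sqrt n\rceil$. For (b), apply Theorem 1(b) with $\alpha^2=C_0KL^3n^{1/5}$ and $m=\lceil n^{3/5}\rceil$. If $Km>n$, the trivial bound $R(n)\le n$ suffices instead.

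For the lower bounds, we may assume that $n$ exceeds an absolute constant. On a noiseless instance with constant gaps, the initialization alone gives $R(n)\ge cKm$. The next lemma bounds the cost of a large $\alpha$.

**Lemma 12.** *Let $\alpha^2\ge CL$ and $n\ge CKL$. In a multi-armed bandit, and on the arm set (1), some instance has $R(n)\ge c\min\{n,\alpha\sqrt{Kn}\}$.*

*Proof.* Give every arm noise uniform on $\{-1,1\}$, and let $\Delta=\min\{1,c_5\alpha\sqrt{K/n}\}$ for a small constant $c_5$. In the multi-armed bandit, one arm has mean $\Delta$ and the others have mean 0. On (1), take $\theta_*=(0,\Delta)$. Denote the optimal feature by $x_*$. All other arms have gaps in $[\Delta/2,\Delta]$. If $t_0>n/2$, the initialization proves the claim. So let $t\ge n/2\ge t_0$.

With probability at least $1-1/n$, all arms have $S_j^2\le CLN_j$. Then $V_t\ge t-CKL\ge t/2$. A pool sample therefore has variance at least $\alpha^2/2$ and absolute value at most $3\alpha$, so its kurtosis is at most 18. By (8), for any vector $y\neq0$ determined by the past,
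$$\mathbb P_t\big(y^\top(\tilde\theta_t-\hat\theta_t)\ge c\alpha\|y\|_{G_t^{-1}}\big)\ge c.$$

Take $y=x_j-x_*$. In the multi-armed bandit, let $j$ be the least pulled suboptimal arm. On (1), let $j=2$. In both cases,
$$\|y\|_{G_t^{-1}}^2\ge cK/n,\qquad|y^\top(\hat\theta_t-\theta_*)|\le C\sqrt L\,\|y\|_{G_t^{-1}}.$$
In the first case, this follows from $\|y\|^2_{G_t^{-1}}=1/N_j+1/N_*$. In the second, it follows from $G_t\preceq2nI$ and $\sum_kS_k^2/N_k\le CL$.

So arm $j$ has a higher index than the optimal arm with constant probability in each of these rounds. This gives $R(n)\ge c\Delta n$. ∎

**Lower bound in (b).** If $m\ge n^{3/5}$, the initialization gives the bound. If $\kappa^2<CK^3(1+\alpha^2)L$, with $K=3$ and $C$ from Theorem 6, then $\alpha^2\ge cn^{1/5}/L$. Lemma 12 then gives $R(n)=\tilde\Omega(n^{3/5})$.

In the remaining case, $s\le m+\kappa^2$ and $2\kappa^2s\le4n^{4/5}\le n$, so Theorem 6 applies. For $m\ge\kappa^2$, it gives $R(n)\ge cn/(\kappa\sqrt m\,L)$. For $m<\kappa^2$, it gives $R(n)\ge cn/(\kappa^4L)$. Both bounds are at least $cn^{3/5}/L$.

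**Lower bound in (a).** Let $c_6$ be a small absolute constant.

*Case 1: $\alpha^2\ge c_6K/L$.* If $\alpha^2\ge CL$, Lemma 12 gives $R(n)\ge cK\sqrt{n/L}$. Otherwise $K\le CL^2$. It then suffices that every algorithm has regret at least $c\sqrt{Kn}$ on some Bernoulli bandit with $K\le n$ arms [Auer et al., 2002].

*Case 2: $\alpha^2<c_6K/L$ and $m\ge KL$.* Let arm 1 have rewards $\delta\pm1$ with equal probability, where $\delta=1/(2\sqrt m)$. Let all other rewards be 0. With constant probability, $S_{1,m}\le-\sqrt m$, and then the estimate of arm 1 is at most $-\delta$.

Until arm 1 is pulled again, $V_t\le3m$. So $D_t(1)-D_t(2)$ has variance at most $6\alpha^2/(Km)$ and summands at most $2\alpha/m$. By Bernstein's inequality, arm 1 is pulled in each such round with probability at most
$$2\exp\big(-c\min\{K/\alpha^2,\sqrt m/\alpha\}\big)\le n^{-2}.$$
Hence $R(n)\ge cn/\sqrt m$. Together with the bound $cKm$, the worst-case regret is at least $cK^{1/3}n^{2/3}\ge cK\sqrt n$.

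*Case 3: $\alpha^2<c_6K/L$ and $m<KL$.* Let $s=m+\lceil CK\alpha^2L\rceil$ and $h=1/(4s)$. Then $s\le CK^2L\le n/2$. Let arm 1 be Bernoulli with mean $2h$, and let all other rewards equal $h$. With probability at least $1/2$, the first $s$ rewards of arm 1 are zero.

On this event, as long as $N_1\le s$, we have $V_t\le h^2N_1$ and the estimate of arm 1 is $h$ below all others. By Lemma 10 and Markov's inequality, $N_1(n)\le s$ with conditional probability at least $1/2$. Therefore,
$$R(n)\ge\frac{h(n-s)}4\ge\frac{cn}{K^2L}\ge\frac{cK\sqrt n}L,$$
where the last step uses $n\ge K^6$. ∎
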